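# Monotone Learning for Every Bounded Loss: Paired Duels That Improve Every Risk Quantile at Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

More data can increase the risk of standard learning algorithms. Viering, Mey and Loog asked when this can be avoided. The known general solutions are either approximately monotone, or exactly monotone for the zero-one loss at a slow rate. We give a learner for every bounded loss and every prior over models whose risk is non-increasing in the sense of stochastic dominance: under every distribution, neither the mean nor any quantile of the risk ever increases. The learner has no tuning parameters. It attains the optimal model selection rates simultaneously for all Bernstein conditions and all confidence levels, with no extra logarithmic factor. We also show that the prior is necessary. A binary class is PAC learnable with this form of monotonicity exactly when it is learnable with pure differential privacy. If a bounded warm-up is allowed, finite VC dimension suffices.

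## 1 Introduction

It is natural to expect a learning algorithm to benefit from additional examples. Standard guarantees do not promise this, because a decreasing upper bound says nothing about the shape of the curve beneath it. In fact, the expected risk of empirical risk minimization can increase with the sample size in simple regression and classification problems (Loog et al., 2019). Viering et al. (2019) posed the monotonicity of learning, for general losses and a fixed model class, as an open problem.

Two general answers are known. Mhammedi (2021) treats arbitrary bounded losses with a prior over models and obtains fast rates. His learner is monotone with high probability, which does not make its expected risk monotone. Bousquet et al. (2022) obtain exact monotonicity of the expected risk, but only for the zero-one loss with finitely many labels and at an additive cost of order $\sqrt{\log n/n}$. This leaves open whether exact monotonicity and optimal rates are compatible for general losses.

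The difficulty is that a learner that sometimes replaces its model will sometimes replace it with a worse one. Bousquet et al. pay for these mistakes by adding label noise and slowly withdrawing it. A general loss has no analogue of label noise. We instead keep a distribution over models and let pairs of models bet probability mass against each other on shared examples. The bets are linear in the loss difference, so mass flows toward the better model in expectation, however small the gap. The speed of this flow is governed by the variance of the difference, which yields fast rates.

**Contributions.** We answer the question affirmatively, for a stronger notion of monotonicity than the one originally proposed.

- We introduce *Ranked Duels*, a parameter-free learner for any bounded loss and any prior (Section 4).
- We prove that every quantile of its risk is non-increasing, together with an oracle inequality that needs no distributional assumption (Section 5). This gives adaptive PAC-Bayesian fast rates, optimal rates for finite classes, and monotone Bayes-consistent learning for bounded continuous losses.
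- We characterize the binary classes that are PAC learnable under this requirement, with and without a warm-up (Section 5.3).

## 2 Related Work

**Monotone Learning.** Devroye et al. (1996) asked whether a Bayes-consistent classifier can have non-increasing expected error, and Pestov (2022) constructed one. Bousquet et al. (2022) gave a black-box transformation for multiclass classification, and left other losses and optimal rates for future work. Viering et al. (2020) and Mhammedi (2021) study high-probability relaxations. Li et al. (2025) study the monotonicity of a distribution derived from PAC bounds. Our guarantee concerns the actual distribution of the risk.

**Pairwise Updates and Comparisons.** Linear updates that improve the expected payoff in every environment are classical in the theory of learning automata, where they are called absolutely expedient (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Our duel is an update of this type. Its step size is a fractional plug-in Kelly bet (Kelly, 1956), as used in testing by betting (Waudby-Smith and Ramdas, 2024). The selection of a challenger follows the idea of Lepski's method (Lepskii, 1990). We measure how hard two models are to distinguish by a Bernstein-type ratio. Up to constants, this is the pairwise hardness that Lyu et al. (2026) use for best-model identification with synchronized evaluations, and we compare with their two-model lower bound.

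## 3 Formal Setup and Existing Algorithms

Let $\mathcal H$ be a measurable space of models, $\pi$ a probability measure on $\mathcal H$, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a jointly measurable loss. Examples are drawn i.i.d. from an unknown distribution $D$. We write
$$L(h)=\mathbb E_{Z\sim D}\,\ell(h,Z),\qquad G_t=\{h\in\mathcal H:L(h)\le t\}.$$
A learner maps $n\ge0$ examples to a random model $\hat h_n\in\mathcal H$. Probabilities include both the sample and the learner's randomness. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between occurrences.

**Definition 3.1.** A learner is *stochastically monotone* if, for all $D$, all $t\in\mathbb R$ and all $n\ge0$,
$$\mathbb P\big(L(\hat h_{n+1})\le t\big)\ \ge\ \mathbb P\big(L(\hat h_n)\le t\big).$$

Equivalently, $\mathbb E\,\varphi(L(\hat h_n))$ is non-increasing for every non-decreasing $\varphi:[0,1]\to\mathbb R$. The usual notion of monotonicity requires this only for $\varphi(u)=u$.

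### 3.1 Existing Monotone Algorithms

For the zero-one loss, Bousquet et al. (2022) turn any learner $A$ into a learner with non-increasing expected risk and
$$\mathbb E L(\hat h_n)\le\mathbb E L(A_{n'})+O\big(\sqrt{\log n/n}\big)$$
for some $n'\in[n/30-1,n]$. The additive term is present even on easy distributions.

For general losses, consider the linear update of a distribution $\rho$ over models on a fresh example $Z$:
$$\rho^+(dh)=\rho(dh)\Big(1+\eta\int\big(\ell(g,Z)-\ell(h,Z)\big)\rho(dg)\Big),\qquad 0\le\eta\le1.$$
It lowers the expected risk by exactly $\eta\operatorname{Var}_{h\sim\rho}L(h)$. The obstacle is its rate. Small steps learn slowly, while large steps can remove almost all mass from the best models before the data suffice to recognize them. The appropriate step size depends on the unknown distribution, the confidence level and the final sample size.

### 3.2 Guarantees Without Monotonicity

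We say that the *$(B,\beta)$-Bernstein condition* holds, for $B>0$ and $\beta\in[0,1]$, if there is a reference loss $\ell^\star:\mathcal Z\to[0,1]$ with mean $L^\star\le\inf_hL(h)$ such that
$$\mathbb E\big(\ell(h,Z)-\ell^\star(Z)\big)^2\le B\,\big(L(h)-L^\star\big)^\beta\qquad\text{for all }h\in\mathcal H. \tag{1}$$
Here $0^0=1$. Usually $\ell^\star$ is the loss of a best model or of the Bayes predictor (Bartlett and Mendelson, 2006). When it is the loss of the best of $K$ models, empirical risk minimization has excess risk of order
$$\Big(\frac{B\log(K/\delta)}n\Big)^{1/(2-\beta)}+\frac{\log(K/\delta)}n \tag{2}$$
with probability $1-\delta$, without knowing $B$, $\beta$ or $\delta$. This is the benchmark we will match.

## 4 Ranked Duels

For an ordered pair $(g,h)$, let $X=\ell(h,Z)-\ell(g,Z)$ be the advantage of $g$ on a shared example. Define
$$\Delta(g,h)=\mathbb EX,\qquad V(g,h)=\mathbb EX^2,\qquad I(g,h)=\frac{\Delta^2}{V+\Delta}\ \text{ if }\Delta>0,$$
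and $I(g,h)=0$ otherwise. Roughly $1/I(g,h)$ examples suffice to see that $g$ is better than $h$. We write $\hat\Delta,\hat V,\hat I$ for the same quantities under the empirical distribution of a block of examples. Both $I$ and $\hat I$ lie in $[0,1]$.

The basic operation is a *round*, which updates a distribution $\rho$ over models. It cuts $\rho$ into slices by empirical rank and draws one model from each slice. One of the highly ranked models then challenges the model from the bottom slice. The slices and their weights are
$$Q_0=(\tfrac14,1],\quad w_0=\tfrac34,\qquad Q_j=(2^{-j-2},2^{-j-1}],\quad w_j=2^{-j-2}\quad(j\ge1).$$

**Algorithm 1: One round.** The input is $\rho$ and three fresh blocks $S_1,S_2,S_3$ of $m$ examples each.

1. **Rank.** Let $\hat L$ be the empirical risk on $S_1$. For $h\sim\rho$ and an independent uniform $\xi\in[0,1]$, put
$$U=\rho\{g:\hat L(g)<\hat L(h)\}+\xi\,\rho\{g:\hat L(g)=\hat L(h)\}.$$
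Given $S_1$, let $\rho^{(j)}$ be the law of $h$ conditioned on $U\in Q_j$. Draw $g_j\sim\rho^{(j)}$ independently for $j\ge0$.

2. **Select.** Compute empirical pair statistics on $S_2$. Start with $c=0$. For $j=1,2,\dots$, set $c\leftarrow j$ if
$$m\hat I(g_j,g_0)\ge200j\quad\text{and}\quad m\hat I(g_j,g_c)\ge200j.$$
Let $J$ be the final value of $c$. If $J=0$, set $w'=w$ and go to step 4.

3. **Duel.** Put $\eta=\hat\Delta/\big(24(\hat V+\hat\Delta)\big)$, using the statistics of $(g_J,g_0)$ on $S_2$. Starting from $q_0=w_J/(w_0+w_J)$, run through $S_3=(Z_1,\dots,Z_m)$ with
$$q_i=q_{i-1}+\eta\,q_{i-1}(1-q_{i-1})\big(\ell(g_0,Z_i)-\ell(g_J,Z_i)\big). \tag{3}$$
Set $w'_J=(w_0+w_J)q_m$ and $w'_0=(w_0+w_J)(1-q_m)$. Keep $w'_j=w_j$ for all other $j$.

4. **Return** $\rho^+=\mathbb E_{\mathbf g}\sum_jw'_j\,\delta_{g_j}$, where $\mathbb E_{\mathbf g}$ averages over $\mathbf g=(g_j)_{j\ge0}$ with the data held fixed.

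Only indices $j\le m/200$ can be selected, so the scan terminates. Since $U$ is uniform, the slicing preserves the distribution:
$$\sum_jw_j\rho^{(j)}=\rho\qquad\text{for every }S_1. \tag{4}$$

A *stage* $T_m$ consists of two consecutive rounds and uses $6m$ fresh examples. The learner arranges stages in a binary tree.

**Algorithm 2: Ranked Duels.**

1. The level-$0$ distribution is $\rho_0=\pi$.
2. For $r\ge1$, compute two level-$(r-1)$ distributions $\rho'_{r-1},\rho''_{r-1}$ on disjoint data. With $m_r=4^{r-1}$, set
$$\sigma_r=\tfrac12\big(\rho'_{r-1}+\rho''_{r-1}\big),\qquad\rho_r=T_{m_r}\sigma_r.$$
Level $r$ uses $N_r=2N_{r-1}+6m_r=3\cdot2^r(2^r-1)$ examples.
3. Given $n$ examples, take the largest $r$ with $N_r\le n$ and output $\hat h_n\sim\rho_r$.

The tree protects good models from early bad luck. Along a single chain of stages, their mass could shrink by a constant factor at each of about $\log n$ levels. Among many independent branches, one is likely to have retained it.

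For a class of $K$ models, the algorithm needs only $\operatorname{poly}(K,n)$ arithmetic operations. Indeed, $\rho^+-\rho$ is determined by the law of $(g_0,g_J,J)$, which can be computed by a forward recursion over the scan.

## 5 Guarantees for Ranked Duels

Our guarantee is stated in terms of the models that are hard to distinguish from good ones. For a resolution $\lambda>0$, define
$$\Phi_\lambda(t)=\sup\Big(\{t\}\cup\{L(h):h\in\mathcal H,\ I(g,h)\le\lambda\text{ for some }g\in G_t\}\Big).$$
We write $\Phi_\lambda^{(6)}$ for the sixfold composition of this map.

**Theorem 5.1.** *For every bounded loss and every prior $\pi$, Ranked Duels is stochastically monotone. Moreover, for every $D$, every $n\ge1$, every $\delta\in(0,1)$ and every $t$ with $\pi(G_t)>0$, with probability at least $1-\delta$,*
$$L(\hat h_n)\le\Phi_\lambda^{(6)}(t),\qquad\text{where}\quad\lambda=\frac{C_0}n\log\frac3{\pi(G_t)\,\delta}$$
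*and $C_0=3\cdot10^6$.*

All proofs are in Appendix A. Monotonicity follows from (4) and the linearity of (3). For the rate, we show that the tree leaves mass at least $2^{-k}$ on $G_t$, where $k$ is of order $\log(3/(\pi(G_t)\delta))$. The model drawn from slice $k$ is then nearly as good as those in $G_t$. The first round of the last stage moves at least half of the mass to such models, and the second moves almost all of the rest.

### 5.1 Regimes with Fast Rates

Bounding $\Phi_\lambda$ under (1) gives a PAC-Bayesian oracle inequality with leading constant one.

**Corollary 5.2 (Adaptive fast rates).** *Suppose (1) holds. Fix $\delta\in(0,1)$ and any distribution $\nu$ on $\mathcal H$, and put*
$$\varepsilon_\nu=\int L\,d\nu-L^\star,\qquad\gamma=\frac{\operatorname{KL}(\nu\|\pi)+\log(2/\delta)}n.$$
*With probability at least $1-\delta$, Ranked Duels satisfies*
$$L(\hat h_n)-L^\star\le\varepsilon_\nu+C\Big(\sqrt{B\varepsilon_\nu^\beta\gamma}+(B\gamma)^{1/(2-\beta)}+\gamma\Big).$$

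The learner does not depend on $\delta$, so integrating the tail gives the same bound in expectation with $\gamma=(\operatorname{KL}(\nu\|\pi)+1)/n$.

Condition (1) always holds with $\ell^\star=0$ and $B=\beta=1$. Writing $L(\nu)=\int L\,d\nu$, we therefore obtain, without assumptions,
$$L(\hat h_n)\le L(\nu)+C\sqrt{L(\nu)\gamma}+C\gamma. \tag{5}$$
For the squared loss with predictions and responses in $[0,1]$, condition (1) holds relative to the Bayes predictor with $B=4$ and $\beta=1$. The excess risk is then at most $2\varepsilon_\nu+C\gamma$.

A prior on a countable dense set of predictors gives universal consistency.

**Corollary 5.3 (Bayes consistency).** *Let the input space have a countably generated $\sigma$-algebra, and let predictions lie in a separable metric space. Let the loss be $[0,1]$-valued, jointly measurable and continuous in the prediction. Then there is a stochastically monotone learner whose expected risk converges to the Bayes risk under every distribution.*

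For randomized learners, this extends the consistency theorems of Pestov (2022) and Bousquet et al. (2022) from the mean to all quantiles. It also extends them from finite label sets to countable label sets and to regression.

### 5.2 The Finite Case

Let $|\mathcal H|=K\ge2$ and let $\pi$ be uniform. Corollary 5.2 then gives (2) up to a universal constant. We also obtain an exponential bound on the probability of missing the best model. Assume that some model is suboptimal, and let $I_{\min}$ be the minimum of $I(g,h)$ over optimal $g$ and suboptimal $h$.

**Corollary 5.4.** *The probability that Ranked Duels returns a suboptimal model is non-increasing in $n$ and is at most $5K\exp(-nI_{\min}/C_0)$.*

**Matching Lower Bounds.** The exponent is optimal up to a constant. For every $\Delta\in(0,1/2)$ and $V\in[\Delta,1/2]$, Lyu et al. (2026) construct a pair of two-model problems with these parameters. On one of them, any rule errs with probability at least $\frac14\exp(-11n/H_3)$, where
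$$H_3=\frac{2(V-\Delta^2)+\frac23(1+\Delta)\Delta}{\Delta^2}\ \ge\ \frac2{3I_{\min}}.$$
The rate (2) is also optimal in $K$, $\delta$ and $n$, even without monotonicity. We record this standard fact with a short proof.

**Proposition 5.5.** *Let $K\ge2$, $\delta\le1/8$, $\beta\in[0,1]$ and $n\ge\log(K/\delta)$. Take $\mathcal H=\{1,\dots,K\}$, $\mathcal Z=\{0,1\}^K$ and $\ell(i,z)=z_i$. For every learner there is a distribution satisfying (1) relative to the best model, with $B=2$, under which the excess risk is at least*
$$\frac14\Big(\frac{\log(K/\delta)}{2n}\Big)^{1/(2-\beta)}$$
*with probability greater than $\delta$.*

### 5.3 The Role of the Prior

Theorem 5.1 needs the prior to put mass on good models. This requirement is inherent. In this subsection we consider binary classification with the zero-one loss, and learners may output classifiers from any jointly measurable family.

**Proposition 5.6.** *Let a learner be stochastically monotone, and let $\pi$ be the law of $\hat h_0$. For every $D$, $t$ and $n$,*
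$$\mathbb P\big(L(\hat h_n)\le t\big)\le2^n\,\pi(G_t).$$

For a class $\mathcal C$ of measurable classifiers, define
$$R(\mathcal C)=\inf_\pi\ \sup_{c\in\mathcal C,\ \mu}\ \log\frac1{\pi\{h:\mu(h\ne c)\le1/4\}},$$
where $\mu$ ranges over input distributions. Up to an additive constant, this is the probabilistic representation dimension of Beimel et al. (2019). They define it as the least log-size of a random set of classifiers that, for each $c$ and $\mu$, contains a $1/4$-accurate classifier with probability at least $3/4$. To pass between the definitions, draw $\lceil2e^R\rceil$ classifiers from a prior achieving the value $R$, or draw one uniformly from the random set. Beimel et al. show that this dimension characterizes PAC learning with pure differential privacy.

A *compression scheme of size $s$* consists of at most $2^s$ reconstruction maps, which we assume measurable. For every finite $\mathcal C$-realizable sample, one of these maps, applied to an ordered subsample of size at most $s$, must return a classifier consistent with the whole sample.

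**Theorem 5.7.**

*(a) The following are equivalent:*

- *$R(\mathcal C)<\infty$.*
- *A stochastically monotone learner PAC learns $\mathcal C$ in the realizable case.*
- *A stochastically monotone learner PAC learns $\mathcal C$ agnostically.*

*(b) If $\mathcal C$ has a compression scheme of size $s\ge1$, there is a learner that satisfies Definition 3.1 for all $n\ge s$ and has the following guarantee. For every $D$, $c\in\mathcal C$, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L(\hat h_n)\le L(c)+C\sqrt{L(c)\gamma}+C\gamma,\qquad\gamma=\frac{s\log n+\log(2/\delta)}n.$$

Every class of VC dimension $d$ has a compression scheme of size $2^{O(d)}$ (Moran and Yehudayoff, 2016). Subject to the measurability assumption, part (b) therefore covers every PAC learnable class. Thresholds on $[0,1]$ have infinite representation dimension (Feldman and Xiao, 2015), so they need a warm-up.

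## 6 Limitations and Future Work

First, our constants are large, and the algorithm discards examples between levels. For infinite classes we make no claim of computational efficiency. A practical learner with the same guarantees would be valuable.

Second, the learner is randomized, and monotonicity concerns the distribution of its risk at each sample size. A single run can still get worse. Our notion is therefore different from the high-probability guarantee along a run studied by Mhammedi (2021).

Third, we do not claim that the rate in Theorem 5.7(b) is optimal. It contains a factor $\log n$ and depends on the compression size. The shortest possible warm-up for a given class is also undetermined.

## 7 Conclusion

For every bounded loss, exact monotonicity is compatible with optimal model selection rates. A single learner makes all risk quantiles monotone while adapting to the Bernstein condition, the prior mass of good models and the confidence level. In binary classification, the dependence on a prior cannot be removed without a warm-up.

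## Appendix A: Deferred Proofs

### A.1 Two Lemmas About a Pair of Models

Fix a pair $(g,h)$ and a block of $m$ examples. Let $Y=Y(g,h)$ be the smallest $y\ge0$ such that, with $\alpha=y/m$,
$$|\hat\Delta-\Delta|\le\sqrt{2V\alpha}+2\alpha,\qquad|\hat V-V|\le V/2+2\alpha. \tag{6}$$
Note that $Y(g,h)=Y(h,g)$. When $\hat\Delta>0$, let $\eta=\hat\Delta/(24(\hat V+\hat\Delta))\le1/24$.

**Lemma A.1 (Estimating a pair).**

*(i) $\mathbb P(Y>y)\le4e^{-y}$ for all $y\ge0$, and $\mathbb Ee^{Y/3}\le3$.*

*(ii) If $y>0$, $Y\le y$ and $m\max\{I,\hat I\}\ge36y$, then*
$$\Delta>0,\qquad\hat\Delta>0,\qquad\hat I\ge I/12,\qquad\eta\Delta-2\eta^2V\ge\hat I/96. \tag{7}$$

*(iii) Whenever $\hat\Delta>0$, we have $m(2\eta^2V-\eta|\Delta|)\le Y/3$.*

*Proof.* (i) Consider $m$ i.i.d. variables with variance at most $v$ that lie within $b$ of their mean. By Bernstein's inequality, their average deviates from the mean by more than $\sqrt{2v\alpha}+2b\alpha/3$ with probability at most $2e^{-m\alpha}$. Apply this to $X$ with $(v,b)=(V,2)$ and to $X^2$ with $(v,b)=(V,1)$. For the latter, use $\sqrt{2V\alpha}\le V/2+\alpha$. This gives the tail bound, and then
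$$\mathbb Ee^{Y/3}\le1+\tfrac43\int_0^\infty e^{-2y/3}\,dy=3.$$

(ii) With $\alpha=y/m$, (6) gives $V\le2\hat V+4\alpha$ and $\hat V\le2V+2\alpha$.

If $I\ge36\alpha$, then $\alpha\le\Delta/36$ and $V\alpha\le\Delta^2/36$, so $|\hat\Delta-\Delta|\le\Delta/2$. If $\hat I\ge36\alpha$, then $\alpha\le\hat\Delta/36$ and $\hat V\alpha\le\hat\Delta^2/36$, so
$$|\hat\Delta-\Delta|\le2\sqrt{\hat V\alpha}+5\alpha\le\hat\Delta/2.$$
In both cases, $\Delta$ and $\hat\Delta$ are positive and within a factor $2$ of each other, and $\alpha\le\min\{\Delta,\hat\Delta\}/18$. Hence $V+\Delta$ and $\hat V+\hat\Delta$ are within a factor $3$ of each other. It follows that $\hat I\ge I/12$ and $\eta V\le\Delta/4$. Finally,
$$\eta\Delta-2\eta^2V\ge\eta\Delta/2\ge\eta\hat\Delta/4=\hat I/96.$$

(iii) If $m\hat I\ge36Y$, apply (ii) with $y=m\hat I/36$. The left side is then negative. Otherwise, use $V\le2\hat V+4Y/m$ and $(24\eta)^2\hat V\le\hat I$ to get
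$$2m\eta^2V\le\frac{2(2m\hat I+4Y)}{576}\le\frac{152}{576}Y\le\frac Y3.\qquad\blacksquare$$

**Lemma A.2 (One duel).** *Fix $\eta\in[0,1/2]$ and $q_0\in(0,1)$. Let $X_1,\dots,X_m\in[-1,1]$ be i.i.d. with mean $\Delta$ and second moment $V$, and let $q_i=q_{i-1}+\eta q_{i-1}(1-q_{i-1})X_i$. Then $q_m\in(0,1)$, we have $\mathbb Eq_m\ge q_0$ if $\Delta\ge0$, and*
$$\mathbb E\,\frac{1-q_m}{q_m}\le\frac{1-q_0}{q_0}\exp\big(m(2\eta^2V-\eta\Delta)\big).$$

*Proof.* A step multiplies $q$ by $1+\eta(1-q)X$ and multiplies $1-q$ by $1-\eta qX$. Both factors are positive. The conditional mean of the increment of $q$ is $\eta q(1-q)\Delta$, which proves the second claim. The odds $(1-q)/q$ are multiplied by
$$\frac{1-\eta qX}{1+\eta(1-q)X}=1-\eta X+\frac{\eta^2(1-q)X^2}{1+\eta(1-q)X}\le1-\eta X+2\eta^2X^2.$$
Take conditional expectations and iterate. $\blacksquare$

The recursion is unchanged under $(q,X)\mapsto(1-q,-X)$, so the lemma applies to the share of either duelist.

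### A.2 Three Properties of a Stage

**Proposition A.3.** *Fix $\rho$ and $t$, and write $G=G_t$. With expectations over the data of the stage:*

*(a) $\mathbb E\,(T_m\rho)(G)\ge\rho(G)$.*

*(b) If $\rho(G)>0$, then $\mathbb E\big[1/(T_m\rho)(G)\big]\le16/\rho(G)$.*

*(c) If $k\ge1$ is an integer, $\rho(G)\ge2^{-k}$ and $\lambda\ge2400k/m$, then*
$$\mathbb E\,(T_m\rho)\{L>\Phi_\lambda^{(6)}(t)\}\le26e^{-k}.$$

*Proof.* Consider one round, and put
$$W=\sum_jw_j\mathbf 1\{g_j\in G\},\qquad W'=\sum_jw'_j\mathbf 1\{g_j\in G\}.$$
By (4), $\mathbb E_{\mathbf g}W=\rho(G)$, and by definition $\mathbb E_{\mathbf g}W'=\rho^+(G)$. We have $W'=W$ unless a duel takes place and exactly one duelist lies in $G$. In that case, call its index $a\in\{0,J\}$. Since $G$ is a sublevel set, $g_a$ has strictly smaller risk than its opponent.

**Part (a).** Condition on $S_1$, $\mathbf g$ and $S_2$. This fixes the duelists and $\eta$, and $S_3$ is independent of them. Lemma A.2 gives $\mathbb E_{S_3}w'_a\ge w_a$, so $\mathbb E_{S_3}W'\ge W$ in every case. Thus $\mathbb E\rho^+(G)\ge\rho(G)$. Apply this to both rounds.

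**Part (b).** Fix $S_1$ and $\mathbf g$ with $W>0$, and let $Y_j=Y(g_j,g_0)$ be computed on $S_2$. When exactly one duelist lies in $G$, the Cauchy–Schwarz inequality gives
$$\frac{W^2}{W'}\le(W-w_a)+\frac{w_a^2}{w'_a}.$$
Let $q=w_a/(w_0+w_J)$ be the initial share of $g_a$. By Lemma A.2 and Lemma A.1(iii),
$$\mathbb E_{S_3}\frac{w_a^2}{w'_a}\le w_a\big(q+(1-q)e^{Y_J/3}\big)\le w_a+w_Je^{Y_J/3},$$
where we used $w_a(1-q)=w_0w_J/(w_0+w_J)\le w_J$.

Let $\mathcal A$ be the set of $j\ge1$ such that exactly one of $g_0,g_j$ lies in $G$. Then $\sum_{j\in\mathcal A}w_j\le W$. Indeed, the sum equals $W$ if $g_0\notin G$, and it is at most $1/4<W$ if $g_0\in G$. By Lemma A.1(i),
$$\mathbb E_{S_2,S_3}\frac{W^2}{W'}\le W+\sum_{j\in\mathcal A}w_j\,\mathbb Ee^{Y_j/3}\le4W.$$
With the convention $0/0=0$, Cauchy–Schwarz also gives $\rho(G)^2/\rho^+(G)\le\mathbb E_{\mathbf g}[W^2/W']$. Therefore $\mathbb E[1/\rho^+(G)]\le4/\rho(G)$. Two rounds give the factor $16$.

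**Part (c).** Let $t_0=t$ and $t_{i+1}=\Phi_\lambda(t_i)$, a non-decreasing sequence. By the definition of $\Phi_\lambda$,
$$L(g)\le t_i\ \text{ and }\ L(h)>t_{i+1}\quad\Longrightarrow\quad I(g,h)>\lambda. \tag{8}$$

*Step 1: ranking.* Fix $h$ with $L(h)>t_1$. For each $g\in G$, (8) and Lemma A.1 with $y=66k$ show that $\hat L(g)\ge\hat L(h)$ has probability at most $4e^{-66k}$. If the rank $U$ of $h$ is at most $\rho(G)/2$, then such $g$ make up at least half of the $\rho$-mass of $G$. Markov's inequality and averaging over $h\sim\rho$ give
$$\mathbb P\big(U\le\rho(G)/2,\ L(h)>t_1\big)\le8e^{-66k}. \tag{9}$$
Since $Q_k\subseteq[0,\rho(G)/2]$, we obtain
$$\mathbb P\big(L(g_k)>t_1\big)\le8e^{-66k}/w_k\le e^{-k}.$$

*Step 2: the selection block.* Given $\mathbf g$, let $\mathcal E$ be the event that $Y(g_i,g_j)\le3\max\{j,k\}$ on $S_2$ for all $0\le i<j$. Then
$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}4je^{-3\max\{j,k\}}\le4e^{-k}\sum_{j\ge1}je^{-2j}\le e^{-k}.$$
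On $\mathcal E$, Lemma A.1(ii) yields two facts.

- **(F1)** If $i,j\le k$ and $I(g_i,g_j)>\lambda$, then (7) holds for this pair and $m\hat I(g_i,g_j)\ge200k$.
- **(F2)** If $j>k$, $i<j$ and $m\hat I(g_j,g_i)\ge200j$, then (7) holds for this pair. In particular, $L(g_j)<L(g_i)$.

*Step 3: the duelists.* Assume that $\mathcal E$ holds and $L(g_k)\le t_1$.

Suppose first that $L(g_0)\le t_2$. We claim that $L(g_J)\le t_3$. This is clear if $J=0$, and it follows from (F2) if $J>k$. If $1\le J\le k$ and $L(g_J)>t_3$, then (8) and (F1) give $\hat\Delta(g_0,g_J)>0$. This contradicts the selection of $J$, which requires $\hat\Delta(g_J,g_0)>0$.

Suppose instead that $L(g_0)>t_2$. By (8) and (F1), $g_k$ passes its test against $g_0$. It also passes its test against the current $g_c$ whenever $L(g_c)>t_2$. Hence $L(g_c)\le t_2$ after step $k$ of the scan. By (F2), later changes only lower this risk. So $L(g_J)\le t_2$, and in particular $J\ge1$.

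In both cases $L(g_J)\le t_3$. It remains to bound $w'_0$ when $L(g_0)>t_3$. Then $L(g_J)\le t_2$, and the pair $(g_J,g_0)$ satisfies (7) with $m\hat I\ge200\max\{J,k\}$. This follows from (8) and (F1) if $J\le k$, and from the selection rule and (F2) if $J>k$. Since $w'_0\le(1-q_m)/q_m$, Lemma A.2 gives
$$\mathbb E_{S_3}w'_0\le\frac{w_0}{w_J}\,e^{-m\hat I/96}\le3\cdot2^Je^{-2\max\{J,k\}}\le3e^{-k}.$$

*Step 4: two rounds.* Let
$$b=\mathbb E_{\mathbf g}\sum_{j\in\{0,J\}}w'_j\,\mathbf 1\{L(g_j)>t_3\}.$$
Steps 1–3 show that $\mathbb Eb\le5e^{-k}$. The indices in $\{0,J\}$ hold total weight at least $3/4$, so $\rho^+(G_{t_3})\ge3/4-b$. By Markov's inequality,
$$\mathbb P\big(\rho^+(G_{t_3})<1/2\big)\le20e^{-k}. \tag{10}$$
If $\rho(G)\ge1/2$, then (9) covers all slices $j\ge1$ together. Indices outside $\{0,J\}$ keep their weights, so in that case
$$\mathbb E\,\rho^+\{L>t_3\}\le5e^{-k}+8e^{-66k}\le6e^{-k}. \tag{11}$$
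Apply (10) to the first round. On the event that its output gives mass at least $1/2$ to $G_{t_3}$, apply (11) to the second round with $t_3$ in place of $t$. The two bounds add up to $26e^{-k}$. $\blacksquare$

### A.3 Proof of Theorem 5.1

Write $G=G_t$. The data of each stage are independent of its input, so Proposition A.3(a) gives
$$\mathbb E\rho_r(G)\ge\mathbb E\sigma_r(G)=\mathbb E\rho_{r-1}(G). \tag{12}$$
We have $\mathbb P(L(\hat h_n)\le t)=\mathbb E\rho_r(G)$, and the level $r$ is non-decreasing in $n$. This proves stochastic monotonicity.

For the rate, put $p=\pi(G)$ and $x=\log(3/(p\delta))>1$. If $r=0$, then $n<6$ and $\lambda>1$. In that case $\Phi_\lambda(t)\ge\sup_hL(h)$, and there is nothing to prove. Assume $r\ge1$. Then $n<N_{r+1}<48m_r$.

*A branch that retains mass.* Let $d=\lceil\log_2(2x/p)\rceil$ and $d'=\min\{d,r-1\}$. Consider the $2^{d'}$ nodes lying $d'$ levels below the node that computes $\rho'_{r-1}$. Their masses on $G$ are independent and lie in $[0,1]$. By (12), each has mean at least $p$, so each is at least $p/2$ with probability at least $p/2$.

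If $d'=d$, the largest of these masses is at least $p/2$, except with probability $(1-p/2)^{2^d}\le e^{-x}$. If $d'<d$, the nodes are leaves and all their masses equal $p$.

*Following the branch upward.* Condition on all data used at or below the level of these nodes, and suppose that one of them has mass at least $p/2$. Fix the first such node. The stages on its path upward use fresh data. At each level, averaging at most doubles the reciprocal of the mass on $G$. By Proposition A.3(b), the stage then multiplies its conditional expectation by at most $16$. Including the final average that forms $\sigma_r$, the conditional expectation of $1/\sigma_r(G)$ is at most
$$2\cdot32^d\cdot\frac2p\le\frac4p\Big(\frac{4x}p\Big)^5=\frac{2^{12}x^5}{p^6}.$$
By Markov's inequality and $p\ge e^{-x}$, with unconditional probability at least $1-2e^{-x}$,
$$\sigma_r(G)\ge\frac{e^{-7x}}{2^{12}x^5}\ge2^{-23x}.$$
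The last step uses $7\log_2e<11$ and $12+5\log_2x\le12x$ for $x\ge1$.

*The last stage.* Take $k=\lceil23x\rceil\le24x$. Then
$$\frac{2400k}{m_r}\le\frac{2400\cdot24\cdot48\,x}n\le\frac{C_0x}n=\lambda.$$
Proposition A.3(c) now gives
$$\mathbb P\big(L(\hat h_n)>\Phi^{(6)}_\lambda(t)\big)\le2e^{-x}+26e^{-23x}\le3e^{-x}\le\delta.\qquad\blacksquare$$

### A.4 Proofs of Corollaries 5.2–5.4

*Proof of Corollary 5.2.* Suppose $L(g)<L(h)$ and $I(g,h)\le\lambda$. Then $\Delta\le\sqrt{\lambda V}+\lambda$, and (1) gives $V\le4B(L(h)-L^\star)^\beta$.

Fix $t\ge L^\star$, let $t_i$ be the iterates of $\Phi_\lambda$ from $t$, and put $\varepsilon_i=t_i-L^\star$. Taking the supremum in the definition of $\Phi_\lambda$ yields
$$\varepsilon_{i+1}\le\varepsilon_i+2\sqrt{B\lambda\varepsilon_{i+1}^\beta}+\lambda.$$
Sum over six steps and put $z=\varepsilon_6-\varepsilon_0$. Since $\varepsilon_6^{\beta/2}\le\varepsilon_0^{\beta/2}+z^{\beta/2}$,
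$$z\le12\sqrt{B\lambda\varepsilon_0^\beta}+12\sqrt{B\lambda z^\beta}+6\lambda.$$
If the middle term is at least $z/2$, then $z\le(576B\lambda)^{1/(2-\beta)}$. Otherwise it can be absorbed on the left. Thus
$$\Phi_\lambda^{(6)}(t)-L^\star\le\psi(t-L^\star,\lambda),\qquad\psi(\varepsilon,\lambda)=\varepsilon+24\sqrt{B\lambda\varepsilon^\beta}+(576B\lambda)^{1/(2-\beta)}+12\lambda. \tag{13}$$
The function $\psi$ is non-decreasing in both arguments, and it is jointly concave because $\beta\le1$.

We may assume $\operatorname{KL}(\nu\|\pi)<\infty$. Put $F(h)=\pi(G_{L(h)})$. Then $\pi\{F\le u\}\le u$, so $\int F^{-1/2}d\pi\le2$. Apply the change-of-measure inequality $\int f\,d\nu\le\operatorname{KL}(\nu\|\pi)+\log\int e^fd\pi$ to $f=\frac12\log(1/F)$. This gives
$$\int\log(1/F)\,d\nu\le2\operatorname{KL}(\nu\|\pi)+2\log2.$$
Let $\lambda_h=(C_0/n)\log(3/(F(h)\delta))$, so that $\int\lambda_h\,\nu(dh)\le C\gamma$. By Jensen's inequality, some $h$ with $F(h)>0$ satisfies
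$$\psi(L(h)-L^\star,\lambda_h)\le\psi(\varepsilon_\nu,C\gamma).$$
Apply Theorem 5.1 and (13) with $t=L(h)$. $\blacksquare$

*Proof of Corollary 5.3.* Fix a countable algebra generating the input $\sigma$-algebra, and a countable dense set of predictions. Let $\mathcal H$ be the countable class of predictors that take values in this dense set and are constant on the cells of a finite partition from the algebra. Let $\pi$ give positive mass to each of them.

Under any input distribution, every measurable predictor is a limit in probability of members of $\mathcal H$. To see this, approximate it by a finitely valued predictor, and then approximate the level sets within the algebra. Continuity and boundedness of the loss show that $\inf_{h\in\mathcal H}L(h)$ is the Bayes risk. Apply (5) in expectation with $\nu=\delta_h$, let $n\to\infty$, and take the infimum over $h$. $\blacksquare$

*Proof of Corollary 5.4.* Take $t=\min_hL(h)$. The first claim is Definition 3.1. For the second, let $\delta=5K\exp(-nI_{\min}/C_0)$, which we may assume is less than $1$. Since $\pi(G_t)\ge1/K$, the resolution in Theorem 5.1 satisfies $\lambda<I_{\min}$. Hence $\Phi_\lambda(t)=t$. $\blacksquare$

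### A.5 Proof of Proposition 5.5

Put $\Lambda=\log(K/\delta)$, $u=(\Lambda/(2n))^{1/(2-\beta)}\le1$ and $\zeta=u^{1-\beta}/4$. For $i\le K$, define $D_i$ as follows. With probability $1-u^\beta$, the example is the zero vector. Otherwise its coordinates are independent bits, with mean $1/2-\zeta$ in coordinate $i$ and mean $1/2$ elsewhere.

Under $D_i$, every model $j\ne i$ has excess risk $u/4$, and $V(i,j)=u^\beta/2\le2(u/4)^\beta$. So (1) holds with $B=2$. By convexity of relative entropy,
$$n\operatorname{KL}(D_j\|D_1)\le nu^\beta\zeta\log\frac{1+2\zeta}{1-2\zeta}\le8nu^\beta\zeta^2=\Lambda/4.$$

Suppose a learner outputs $i$ with probability at least $1-\delta$ under each $D_i$. Under $D_1$, it outputs some $j\ne1$ with probability at most $\delta/(K-1)$. Data processing applied to this event gives
$$n\operatorname{KL}(D_j\|D_1)\ge(1-\delta)\log\frac{K-1}\delta-\log2\ge\tfrac78\cdot\tfrac34\Lambda-\tfrac14\Lambda>\Lambda/4,$$
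where we used $\Lambda\ge4\log2$. This is a contradiction. $\blacksquare$

### A.6 Proof of Proposition 5.6

Take labels in $\{-1,1\}$. For $\theta\in[-1,1]$, obtain $D_\theta$ from $D$ by multiplying the label by an independent sign with mean $\theta$. The risk under $D_\theta$ is
$$L_\theta(h)=\tfrac12+\theta\big(L(h)-\tfrac12\big).$$
For $\theta<0$, the complement of $G_t$ is a strict sublevel set of $L_\theta$. Definition 3.1 extends to strict sublevel sets by taking limits. Hence $\mathbb P_{D_\theta}(\hat h_n\in G_t)\le\pi(G_t)$.

Letting $\theta\uparrow0$ gives the same inequality under $D_0$. Finally, $D_0=(D+D_{-1})/2$, so $D^n\le2^nD_0^n$ as measures. $\blacksquare$

### A.7 Proof of Theorem 5.7

**Part (a).** An agnostic learner is also a realizable learner. Suppose a stochastically monotone learner reaches error at most $1/4$ with probability at least $1/2$ from $n$ examples, under every realizable distribution. Proposition 5.6 then gives $R(\mathcal C)\le(n+1)\log2$.

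Conversely, suppose $R=R(\mathcal C)<\infty$. Choose $\pi$ that gives mass at least $e^{-R-1}$ to the $1/4$-accurate classifiers, for all $c$ and $\mu$. Following Beimel et al. (2019), we boost this prior, using the exponential-weights argument of Freund and Schapire (1997).

Fix $c\in\mathcal C$, and let $\mu$ be the input marginal of $D$. Draw $h_1,\dots,h_T$ independently from $\pi$, and let $f_i=h_1+\dots+h_i$ with $f_0=0$. Let $\mu_i$ have density proportional to $3^{-cf_{i-1}/2}$ with respect to $\mu$. With probability at least $e^{-(R+1)T}$, we have $\mu_i(h_i\ne c)\le1/4$ for all $i$. On this event,
$$\mu(cf_T\le0)\le\int3^{-cf_T/2}\,d\mu\le\Big(\frac3{4\sqrt3}+\frac{\sqrt3}4\Big)^T=\Big(\frac{\sqrt3}2\Big)^T.$$
Let $\tilde\pi$ choose $T\ge1$ with probability $2^{-T}$ and return the majority vote of $h_1,\dots,h_T$. Then
$$\tilde\pi\big\{L\le L(c)+(\sqrt3/2)^T\big\}\ge e^{-(R+2)T}.$$
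Run Ranked Duels with the prior $\tilde\pi$. We always have $\Phi_\lambda(t)\le t+\sqrt{2\lambda}$. By Theorem 5.1, excess risk $\varepsilon$ is reached with probability $1-\delta$ from
$$O\Big(\frac{(R+1)\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big)$$
examples, uniformly over $D$.

**Part (b).** For a tuple $P$ of $M\ge s$ examples, called a pool, define a prior $\pi_P$ as follows. Choose a uniform length in $\{0,\dots,s\}$, a uniform ordered subsample of $P$ of that length without replacement, and a uniform reconstruction map. There are at most $(4M)^s$ outcomes, each with probability at least $(4M)^{-s}$. Moreover, $\pi_P$ is the average of $\pi_{P'}$ over the ordered subsamples $P'$ of any fixed size between $s$ and $M$.

*The learner.* At level $0$, use a pool of size $s$ and set $\tau_0(P)=\pi_P$. At level $r\ge1$, use a pool of size $s+m_r$ and set
$$\sigma_r(P)=\operatorname*{avg}_{P'}\ \tau_{r-1}(P'),\qquad\tau_r(P)=T_{m_r}\sigma_r(P).$$
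Here $P'$ ranges over the ordered subsamples of $P$ of the previous pool size. All terms of the average use the same stage data. These data are disjoint from $P$ and from the data of the new stage.

Level $r\ge1$ uses at most $s+9m_r$ examples. Given $n\ge s$ examples, sample from the highest level that fits. For $n<s$, output a fixed classifier.

*Monotonicity.* Each fixed subsample $P'$ is an i.i.d. sample independent of the stage data. Hence $\mathbb E\sigma_r(G_t)=\mathbb E\tau_{r-1}(G_t)$, and Proposition A.3(a) proves stochastic monotonicity for $n\ge s$.

*The rate.* For large enough $C$, the bound is trivial if $n<2s$ or $r=0$. So assume $n\ge2s$ and $r\ge1$, which gives $m_r\ge n/72$.

Fix $G=G_t$. By Cauchy–Schwarz,
$$\frac{\pi_P(G)^2}{\sigma_r(P)(G)}\le\operatorname*{avg}_{P'}\frac{\pi_{P'}(G)^2}{\tau_{r-1}(P')(G)}.$$
Induction on $r$ with Proposition A.3(b) therefore shows that, whenever $\pi_P(G)>0$,
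$$\mathbb E\Big[\frac1{\sigma_r(P)(G)}\ \Big|\ P\Big]\le\frac{16^{r-1}}{\pi_P(G)}\le\frac{n^2}{\pi_P(G)}. \tag{14}$$

Put $\varepsilon=\big(s\log(4n)+\log(3/\delta)\big)/m_r$ and $t=L(c)+\varepsilon$. Fix a choice of at most $s$ positions and a reconstruction map, and let $h$ be the resulting classifier. Suppose the set of examples on which $h$ errs and $c$ does not has probability above $\varepsilon$. Then the remaining pool examples all avoid this set with probability at most $e^{-\varepsilon m_r}$.

Compressing the part of $P$ on which $c$ is correct produces a choice for which all pool examples avoid this set. By a union bound over the at most $(4n)^s$ choices, with probability at least $1-\delta/3$ the corresponding classifier has risk at most $t$. In that case $\pi_P(G)\ge(4n)^{-s}$.

By (14) and Markov's inequality, with probability at least $1-2\delta/3$,
$$\sigma_r(P)(G)\ge\frac{\delta}{3n^2(4n)^s}.$$
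Choose an integer $k=O(s\log n+\log(2/\delta))$ such that this lower bound is at least $2^{-k}$ and $26e^{-k}\le\delta/3$. Proposition A.3(c) gives $L(\hat h_n)\le\Phi_\lambda^{(6)}(t)$ with probability at least $1-\delta$, where $\lambda=2400k/m_r=O(\gamma)$. Since also $\varepsilon=O(\gamma)$, inequality (13) with $\ell^\star=0$ and $B=\beta=1$ completes the proof. $\blacksquare$
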